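# LOCAL AVERAGE ESTIMATORS FOR TIME SERIES THAT MIX ONLY OVER A LIMITED PAST

Claude

*Autonomous unpublished manuscript*

Let $(\mathbf X_t,Y_t)$ be a stationary series in $\mathbb R^d\times\mathbb R$ with a Lipschitz conditional mean function. Suppose that $p$ consecutive observations are required to be nearly independent only of the $mp$ observations preceding a gap of length $p$, where $m$ is fixed. Under standard density conditions, with more than $d+2$ conditional moments and a fast enough polynomial mixing rate, the optimal almost sure rate in $L_\infty$ norm on a cube is $(n^{-1}(\log n)^{1/\gamma})^{1/(d+2)}$, where $m^\gamma+1=(m+2)^\gamma$. For $m=1$, the power $1/\gamma$ is $\log3/\log2$. Local averages attain this rate. No estimator can guarantee a better one, even if the responses are bounded and the blocks are exactly independent. If $m=m(p)$ is nondecreasing, the rate for independent data can be guaranteed if and only if $m(p)$ eventually exceeds some positive power of $\log p$.

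*Key words and phrases.* Nonparametric regression, optimal rate, locally transitive mixing, Cantor set.

## 1. Introduction

Let $\mathbf L_t=(\mathbf X_t,Y_t)$, $t\in\mathbb Z$, be strictly stationary with values in $\mathbb R^d\times\mathbb R$, and put $\theta(\mathbf x)=E(Y_0\mid \mathbf X_0=\mathbf x)$. For positive integers $m$ and $p$, set

$$\alpha(m,p)=\sup|P(A\cap B)-P(A)P(B)|,$$

where $A$ is determined by $\mathbf L_1,\dots,\mathbf L_{mp}$ and $B$ by $\mathbf L_{(m+1)p+1},\dots,\mathbf L_{(m+2)p}$. Thus the later block is as long as the gap, and the earlier block is $m$ times as long. By stationarity, $\alpha(m,p)$ is nondecreasing in $m$.

The local average estimator $\hat\theta_n(\mathbf x)$ with radius $\delta$ is the mean of those $Y_t$, $1\le t\le n$, for which $\|\mathbf X_t-\mathbf x\|\le\delta$. It is set to zero if there are none. Write $r=1/(d+2)$. For independent data and Lipschitz $\theta$, Stone (1982) found the optimal uniform rate to be $(n^{-1}\log n)^r$. Truong and Stone (1992) obtained this rate for local averages of strongly mixing series with bounded responses. Tran (1993) allowed unbounded responses and needed only *strong mixing in the locally transitive sense* (SMLT), in the form

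$$\alpha(m,p)\le C(mp+p)^a(mp)^bp^b\,p^{-\rho}\qquad\text{for all }m,p. \tag{1.1}$$

Condition (1.1) limits the length of the later block, but it concerns earlier blocks of every length. We ask how large $m$ really has to be, and what happens to the rate when $m$ is smaller than that.

**Definition 1.1.** A *reach* is a nondecreasing function $m(\cdot)$ from the positive integers to the positive integers. The series is *mixing with reach $m(\cdot)$ and exponent $\rho$* if $\alpha(m(p),p)=O(p^{-\rho})$. It is *independent with reach $m(\cdot)$* if $\alpha(m(p),p)=0$ for all $p$.

**Definition 1.2.** For an integer $m\ge1$, let $\gamma(m)$ be the root in $(0,1)$ of

$$m^\gamma+1=(m+2)^\gamma, \tag{1.2}$$

and let $\delta_n(m)=\{n^{-1}(\log n)^{1/\gamma(m)}\}^r$.

The number $\gamma(m)$ is the dimension of the Cantor set formed by repeatedly cutting intervals in the proportions $m:1:1$ and deleting the middle piece. In particular, $\gamma(1)=\log2/\log3$, and $2^{\gamma(2)}$ is the golden ratio.

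Under the regularity, moment and mixing rate conditions of Section 2, we show that $\delta_n(m)$ is the optimal uniform rate for constant reach $m$. So no constant reach secures Stone's rate. On the other hand, a reach growing like $(\log p)^\varepsilon$ does secure it, for any $\varepsilon>0$, and this growth is necessary.

The exponent has a simple explanation. Cut the sample into $N$ blocks of length $\delta^{-(d+2)}$. At a given point, each block misjudges $\theta$ by $\delta$ with probability bounded away from zero. For independent data, all the blocks do so together with probability about $e^{-cN}$. Reach $m$ forces joint independence along a Cantor set of about $N^{\gamma(m)}$ blocks. The main difficulty is to show that it forces no better bound, for a series that is stationary and satisfies the independence condition exactly at every scale.

Later work on uniform rates for time series includes Masry (1996), Hansen (2008) and Chen and Christensen (2015). These authors use mixing coefficients that involve the whole past, and they obtain the rate for independent data. We know of no earlier upper or lower bound on the optimal rate under a limited reach.

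Several of our tools have precedents. Cantor-type blocking was used for geometrically mixing sequences by Merlevède, Peligrad and Rio (2009). Our averaging over translates is a fractional covering argument, as in Janson (2004). The squaring of tail probabilities in Lemma 3.3 is in the spirit of Hoffmann-Jørgensen (1974), and Hammond, Mossel and Pete (2012) bound the probability of long runs using pairwise decorrelation. Stationary sequences with prescribed partial independence have been built from nested blocks by de la Rue (2006) and Bradley and Pruss (2009). We use instead a sum of signed measures over disjoint intervals. Its positivity is proved by an induction resembling those of Shearer (1985) and Scott and Sokal (2005).

Section 2 lists the assumptions and results. The upper bound is proved in Section 3 and the lower bound in Section 4. The construction on which the lower bound rests is carried out in the Appendix. We write $[x]$ for the integer part of $x$, and $a_n\asymp b_n$ if both $a_n=O(b_n)$ and $b_n=O(a_n)$. The constant $C$ may change from line to line.

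**Example 1.1.** Consider a stationary sequence of fair coin tosses that is independent with constant reach $m$, and let $\gamma=\gamma(m)$. By Lemma 3.1,

$$P[\text{the first }n\text{ tosses are heads}]\le 2^{-n^\gamma/21}.$$

Now apply Theorem 2.3 with $\ell=1$, $K=2$, $n_0=\infty$ and $R_n$ the point mass at $n$ heads. It gives one such sequence for which this probability is at least $\exp(-Cn^\gamma)$ for every $n$, with $C$ an absolute constant. Thus any two blocks of $p$ fair tosses separated by $p$ tosses can be exactly independent, while a run of $n$ heads has probability as large as $\exp(-Cn^{\log2/\log3})$.

## 2. Assumptions and main results

Let $\mathbf U=(-1,1)^d$ and $\mathbf C=[-1/2,1/2]^d$, and let $\|\cdot\|_\infty$ be the supremum norm over $\mathbf C$. The proof of the upper bound applies equally to any compact subset of a bounded open set.

**Assumption 1.** The function $\theta$ is Lipschitz on $\mathbf U$.

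**Assumption 2.** On $\mathbf U$, the vector $\mathbf X_0$ has a density lying between two positive constants.

**Assumption 3.** On $\mathbf U\times\mathbf U$, the pairs $(\mathbf X_0,\mathbf X_j)$, $j\ge1$, have densities with a common upper bound.

**Assumption 4.** For some $v>d+2$, $\ \sup_{\mathbf x\in\mathbf U}E(|Y_0|^v\mid\mathbf X_0=\mathbf x)<\infty$.

**Theorem 2.1.** *Let Assumptions 1–4 hold, and let the series be mixing with reach $m(\cdot)$ and exponent*

$$\rho>\frac{4v(d+1)}{v-d-2}-1. \tag{2.1}$$

*Then the local average estimator with radius $\delta_n\asymp\delta_n(m([\sqrt n]))$ satisfies*

$$\|\hat\theta_n-\theta\|_\infty=O(\delta_n)\quad a.s.$$

**Theorem 2.2.** *For every reach $m(\cdot)$ there is a family of stationary laws $P_\omega$, with conditional mean functions $\theta_\omega$, having the following properties.*

(i) *Under each $P_\omega$, the series is independent with reach $m(\cdot)$ and the $\mathbf L_t$ are pairwise independent. Moreover, $\mathbf X_0$ is uniform on $\mathbf U$, $|Y_0|\le1$, and $\theta_\omega$ has Lipschitz constant at most 2.*

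(ii) *For every sequence of estimators $\tilde\theta_n$ based on $\mathbf L_1,\dots,\mathbf L_n$, there is an $\omega$ such that*

$$\liminf_{n\to\infty}\frac{\|\tilde\theta_n-\theta_\omega\|_\infty}{\delta_n(m(n^2))}\ge c\qquad P_\omega\text{-}a.s.$$

*Here $c>0$ depends only on $d$.*

The laws $P_\omega$ meet the hypotheses of Theorem 2.1 for every $v$ and $\rho$.

**Corollary 2.1.** *Fix a reach $m(\cdot)$, a number $v>d+2$ and a $\rho$ satisfying (2.1). Consider the class of all series that meet the hypotheses of Theorem 2.1.*

(i) *If $m(\cdot)\equiv m$, the optimal almost sure rate over the class is $\delta_n(m)$, and local averages attain it.*

(ii) *There are estimators with $\|\tilde\theta_n-\theta\|_\infty=O((n^{-1}\log n)^r)$ a.s. throughout the class if and only if*

$$\liminf_{p\to\infty}\frac{\log m(p)}{\log\log p}>0. \tag{2.2}$$

*When (2.2) holds, local averages have this property.*

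**Remark 2.1.** A series satisfying (1.1) is mixing with reach $\lceil\log(p+2)\rceil$ and any exponent below $\rho-a-2b$. Stone's rate therefore holds almost surely under Assumptions 1–4 as soon as

$$\rho>a+2b+\frac{4v(d+1)}{v-d-2}-1.$$

This is weaker than condition (2.1) of Tran (1993), for all $a,b\ge0$ and $v>d+2$. We do not claim that our restriction on $\rho$ is the best possible.

The lower bound comes from the next result. Inequalities between measures on a finite set are understood pointwise.

**Theorem 2.3.** *Let $F$ be a probability measure on a finite set $\mathscr S$, let $\ell\ge1$ be an integer, and let $K\ge2$. Suppose that the probability measures $R_n$ on $\mathscr S^n$ satisfy*

$$R_{n+n'}\le K\,R_n\otimes R_{n'}\quad(n,n'\ge1),\qquad R_n\le K\,F^{\otimes n}\quad(1\le n\le\ell). \tag{2.3}$$

*Let $m\ge1$ be an integer, and let $n_0$ be a positive integer or $\infty$. Then there is a stationary law $\mu$ on $\mathscr S^{\mathbb Z}$ such that:*

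(i) *any two adjacent coordinates have law $F\otimes F$;*

(ii) *$\alpha(m,p)=0$ for all $p$, and $\alpha(m',p)=0$ for all $m'$ when $p\ge n_0$;*

(iii) *the law $\mu_n$ of $n$ consecutive coordinates satisfies*

$$\mu_n\ge\exp\{-C_K(1+n/\ell)^{\gamma(m)}\}\,R_n\qquad(n\le n_0),$$

*where $C_K$ depends only on $K$.*

## 3. Preliminaries and proof of the upper bound

The difference $(m+2)^\gamma-m^\gamma$ increases in $\gamma$ and decreases in $m$, so $\gamma(m)$ is well defined and increasing. The mean value theorem applied to (1.2) gives $m^{1-\gamma}\le2\gamma\le(m+2)^{1-\gamma}$. Hence

$$0.63<\gamma(m)<1,\qquad 1.2\le(m+2)^{1-\gamma(m)}\le4. \tag{3.1}$$

Define *$m$-sparse* sets of integers recursively. A single point is $m$-sparse. The union of two $m$-sparse sets $A$ and $B$ is $m$-sparse if $A$ lies to the left of $B$, there are exactly $p$ integers between $\max A$ and $\min B$, and $A$ and $B$ fit into $mp$ and $p$ consecutive integers, respectively. If a series is independent with constant reach $m$, its values on an $m$-sparse set are jointly independent.

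**Lemma 3.1.** *The set $\{1,\dots,N\}$ has an $m$-sparse subset with at least $N^{\gamma(m)}/21$ elements.*

*Proof.* Write $\gamma=\gamma(m)$. From any run of at most $2(m+2)$ consecutive integers, select every seventh one, beginning with the first. The selected set is $m$-sparse, since its gaps have length 6 and $2(m+2)\le6m$. This settles the case $N\le2(m+2)$.

Otherwise start from the real interval $[0,N]$. Cut each interval longer than $2(m+2)$ in the proportions $m:1:1$ and delete the middle piece, until no such interval remains. By (1.2), the $\gamma$th powers of the remaining lengths always add up to $N^\gamma$.

For a real interval $I$, let $I^\circ$ be the set of integers $t$ with $[t-1,t]\subset I$. A final interval $I$ has length $x\in(2,2(m+2)]$, so $I^\circ$ has between $x/3$ and $x$ elements. Selecting as above gives an $m$-sparse subset of $I^\circ$ with at least $x^\gamma/21$ elements.

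Passing from real intervals to the sets $I^\circ$ neither lengthens an interval nor shortens a gap. Reversing the cuts one at a time therefore shows that the union of the selected sets is $m$-sparse. □

In the next three statements, $\xi_t=g(\mathbf L_t)$ for a real measurable function $g$, and $S_k=\xi_1+\dots+\xi_k$. We put $\bar\alpha(m,k)=\sup_{p\ge k}\alpha(m,p)$.

**Lemma 3.2.** *Let $a,u>0$, and suppose that $P[|S_k|>za]\le e^{1-z}$ for $0\le z\le u$. If $\{1,\dots,N\}$ has an $m$-sparse subset with $h$ elements, then for $y\ge0$,*

$$P\big[|S_{Nk}|>a(10N+4Ny/h)\big]\le Ne^{1-u}+2Ne^{-y}+2N^2(2N+y+1)\,\bar\alpha(m,k). \tag{3.2}$$

*Proof.* For $i\in\mathbb Z$, let $U_i$ be the sum of $\xi_t$ over $(i-1)k<t\le ik$. Put $Z_i=[\,|U_i|/(2a)\,]$ if $|U_i|\le ua$, and $Z_i=0$ otherwise. Then $P[2Z_i>z]\le e^{1-z}$ for all $z\ge0$, so $Ee^{Z_i}\le2e^{1/2}<e^2$. Outside an event of probability at most $Ne^{1-u}$,

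$$|S_{Nk}|\le2a\Big(N+\sum_{i=1}^NZ_i\Big). \tag{3.3}$$

Let $D$ be the sparse set, and let $z=2h+y$. Write $T_D=\sum_{i\in D}Z_i$, and let $T_D^*$ be the corresponding sum of independent copies. We claim that

$$\sup_{w\le z}\big|P[T_D\le w]-P[T_D^*\le w]\big|\le(h-1)(z+1)\,\bar\alpha(m,k). \tag{3.4}$$

Indeed, if $D=A\cup B$ as in the definition of sparseness, then

$$P[T_D\le w]=\sum_{0\le j\le w}P[T_A\le w-j,\ T_B=j].$$

Each of these at most $z+1$ probabilities differs from the corresponding product by at most $\bar\alpha(m,k)$. Once the two nonnegative summands have been made independent, replacing them by $T_A^*$ and $T_B^*$ costs at most the left sides of (3.4) for $A$ and for $B$. So (3.4) follows by induction.

Markov's inequality gives $P[T_D^*>z]\le e^{-y}$. The translates $D+j$, $|j|<N$, cover each point of $\{1,\dots,N\}$ exactly $h$ times. If $T_{D+j}\le z$ for all these $j$, then $\sum_{i=1}^N Z_i\le2Nz/h=4N+2Ny/h$. Now (3.2) follows from (3.3), (3.4) and stationarity. □

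Lemma 3.2 needs an initial tail bound, which the next lemma will supply. Given integers $k\ge\ell\ge1$, let $J$ be the least positive integer with $2^J\ell\ge k$. For $0\le j\le J$, divide $\{1,\dots,2^J\ell\}$ into consecutive *blocks of level $j$*, each of length $2^j\ell$. For a block $I$, let $T_I=\sum_{t\in I,\,t\le k}\xi_t$. Set

$$G(y)=\sum_IP[|T_I|>y],$$

where the sum runs over the blocks of all levels.

**Lemma 3.3.** *If $|\xi_t|\le b$ and $y\ge b\ell$, then*

$$G(2Jy)\le J\{G(y)^2+8(k/\ell)\,\bar\alpha(1,\ell)\}.$$

*Proof.* Call a block $I$ bad if $|T_I|>y$. No block of level 0 is bad. A *bad pair* consists of two bad blocks of the same level, separated by one or two blocks of that level.

Suppose that a block $I$ of positive level contains no bad pair. It is the union of two adjacent blocks of the next lower level. Any two adjacent blocks of positive level inside $I$ split into four blocks, among which the bad ones lie within two adjacent positions. Discarding the other two blocks changes the sum by at most $2y$. Continuing down to level 0, we get $|T_I|\le2Jy$.

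Each bad pair lies in at most $J$ blocks, so $G(2Jy)$ is at most $J$ times the expected number of bad pairs. There are at most $2^{J+2}\le8k/\ell$ candidate pairs. For each, the probability that both blocks are bad is at most the product of the two probabilities plus $\bar\alpha(1,\ell)$. These products add up to at most $G(y)^2$. □

**Proposition 3.1.** *Let the series be mixing with reach $m(\cdot)$ and exponent $\rho$. Let $\lambda>0$ and $0<s<1/2$ satisfy $s(1+\rho)>1+\lambda$. There are constants $C$ and $n_1$, not depending on $g$ or $\sigma$, with the following property. If $n\ge n_1$, $\sigma>0$ and*

$$E\xi_t=0,\qquad|\xi_t|\le\sigma n^{1/2-s},\qquad\operatorname{var}S_k\le\sigma^2k\ \text{ for all }k,$$

*then, with $\gamma=\gamma(m([\sqrt n]))$,*

$$P\big[|S_n|>C\sigma\{n(\log n)^{1/\gamma}\}^{1/2}\big]\le n^{-\lambda}.$$

*Proof.* We may take $\sigma=1$. All estimates below are for large $n$. Choose $0<\varepsilon<s/2$ so small that $\lambda'=\lambda+3\varepsilon$ satisfies $(s-\varepsilon)(1+\rho)>1+\lambda'$. Then $\rho/2>\lambda'+1/2$, and so

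$$\bar\alpha(m([\sqrt n]),k)=O(n^{-\lambda'-1/2})\qquad\text{for }k\ge\sqrt n. \tag{3.5}$$

By Lemma 3.1 and (3.1), there is an absolute constant $N\ge3$ such that $\{1,\dots,N\}$ has a 1-sparse subset whose size $h$ satisfies $16N/h\le N^{0.4}$. Put

$$N_*=\lceil(21\log n)^{1/\gamma}\rceil,\qquad q=\Big\lceil\frac{\varepsilon\log n}{\log N}\Big\rceil,\qquad k_0=\Big[\frac{n}{N_*N^q}\Big],\qquad k_j=N^jk_0.$$

Then $N_*=O((\log n)^2)$ and $k_0\ge n^{1-2\varepsilon}\ge\sqrt n$. Also $0\le n-N_*k_q\le n^{2\varepsilon}$, so

$$|S_n-S_{N_*k_q}|\le\sqrt n. \tag{3.6}$$

*Step 1.* Apply Lemma 3.3 with $k=k_0$, $\ell=[n^{s-\varepsilon}]$ and $b=n^{1/2-s}$. Here $b\ell\le\sqrt{k_0}$ and $J=O(\log n)$. The term $8(k_0/\ell)\bar\alpha(1,\ell)$ is smaller than $n^{-\lambda'}$ by a positive power of $n$.

At $y_0=n^{\varepsilon/20}\sqrt{k_0}$, Chebyshev's inequality gives $G(y_0)\le(J+1)n^{-\varepsilon/10}\le n^{-\varepsilon/20}$. If $y\ge y_0$ and $G(y)\le n^{-t}$ with $t\ge\varepsilon/20$, the lemma gives $G(2Jy)\le n^{-\min(3t/2,\lambda')}$. A bounded number of repetitions yields

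$$P[|S_{k_0}|>a_0]\le n^{-\lambda'},\qquad a_0=n^{\varepsilon/10}\sqrt{k_0}. \tag{3.7}$$

*Step 2.* Let $z_0=20N$, and set

$$a_j=\max\{N^{0.4j}a_0,\ e^{z_0/2}\sqrt{k_j}\},\qquad u_j=\lambda'\log n-j\log(3N).$$

Note that $a_{j+1}\ge N^{0.4}a_j$. We show by induction that for $0\le j\le q$,

$$P[|S_{k_j}|>za_j]\le e^{1-z}\qquad(0\le z\le u_j). \tag{3.8}$$

This is trivial for $z\le1$, and for $1\le z\le z_0$ it follows from Chebyshev's inequality. The case $j=0$ follows from (3.7).

Assume (3.8) for $j$, and let $z_0\le z\le u_{j+1}$. Apply Lemma 3.2 with $m=1$, $k=k_j$ and $y=2z$. The threshold in (3.2) satisfies

$$a_j(10N+8Nz/h)\le a_j(z/2+N^{0.4}z/2)\le za_{j+1}.$$

Each of the three terms on the right of (3.2) is at most $e^{1-z}/3$. For the first, use $u_j\ge z+\log(3N)$. For the second, use $z\ge z_0$. For the third, use (3.5) and $z\le\lambda'\log n$. This proves (3.8).

Since $N^{0.1q}\ge n^{\varepsilon/10}$ and $\log(3N)\le2\log N$, we have

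$$a_q=e^{z_0/2}\sqrt{k_q},\qquad u_q\ge(\lambda+\varepsilon)\log n-2\log N.$$

*Step 3.* By Lemma 3.1, $\{1,\dots,N_*\}$ has an $m([\sqrt n])$-sparse subset with at least $\log n$ elements. Apply Lemma 3.2 to this subset, with $k=k_q$ and $y=\lambda'\log n$. By (3.5) and (3.8), outside an event of probability $O((\log n)^6n^{-\lambda-\varepsilon})$,

$$|S_{N_*k_q}|\le(10+4\lambda')N_*a_q\le C\sqrt{nN_*}.$$

Together with (3.6), this proves the proposition. □

**Proof of Theorem 2.1.** Write $\delta=\delta_n$ and $b_n=n^{1/v}$. For large $n$ we have $\delta\ge n^{-r}$. By Assumption 4 and the Borel–Cantelli lemma, almost surely for all large $n$,

$$|Y_t|\le b_n\quad\text{whenever }t\le n\text{ and }\mathbf X_t\in\mathbf U. \tag{3.9}$$

Let $W_t$ be any one of the three nonnegative variables

$$1,\qquad Y_t^+1\{|Y_t|\le b_n\},\qquad Y_t^-1\{|Y_t|\le b_n\}.$$

For a ball $D\subset\mathbf U$ of radius at most $2\delta$, let $\xi_t$ be $W_t1_D(\mathbf X_t)$ minus its mean. Assumptions 2 and 4 give $E\xi_0^2\le C\delta^d$ and $\|W_01_D(\mathbf X_0)\|_v\le C\delta^{d/v}$.

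We use Davydov's inequality $|\operatorname{cov}(U,V)|\le8\|U\|_v\|V\|_v\,\alpha^{1-2/v}$, where $\alpha$ is the strong mixing coefficient between $U$ and $V$ [Hall and Heyde (1980), Corollary A.2]. This gives one bound on the covariances, and Hölder's inequality with Assumption 3 gives another. Together,

$$|\operatorname{cov}(\xi_0,\xi_j)|\le C\delta^{2d/v}\min(j^{-\rho},\delta^{2d})^{1-2/v},\qquad j\ge1.$$

Since $v>3$ and $\rho>7$, splitting the sum over $j$ at $\delta^{-2d/\rho}$ bounds it by $C\delta^{2d(1-1/v-1/\rho)}\le C\delta^d$. Thus $\operatorname{var}S_k\le\sigma^2k$ with $\sigma^2=C\delta^d$, where we take $C\ge1$.

Put $s=r-1/v$. Then $|\xi_t|\le b_n\le\sigma n^{1/2-s}$, and (2.1) says that $s(1+\rho)>2+2dr$. Proposition 3.1 therefore applies with some $\lambda>1+2dr$. Since $(\log n)^{1/\gamma}\asymp n\delta^{d+2}$, it gives

$$P[|S_n|>Cn\delta^{d+1}]\le n^{-\lambda}. \tag{3.10}$$

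Choose a $\delta^2$-net of $\mathbf C$ with $O(\delta^{-2d})=O(n^{2dr})$ points. Apply (3.10) to the balls of radii $\delta-\delta^2$ and $\delta+\delta^2$ around these points. The total failure probability is summable in $n$.

For $\mathbf x\in\mathbf C$, the ball $D_{\mathbf x}$ of radius $\delta$ around $\mathbf x$ lies between two concentric balls of this collection. Their means $EW_01_D(\mathbf X_0)$ differ by $O(\delta^{d+1})$. As $W_t\ge0$, it follows that

$$\sup_{\mathbf x\in\mathbf C}\Big|\sum_{t=1}^nW_t1_{D_{\mathbf x}}(\mathbf X_t)-nEW_01_{D_{\mathbf x}}(\mathbf X_0)\Big|=O(n\delta^{d+1})\quad\text{a.s.}$$

Truncation changes the means by $O(\delta^db_n^{1-v})=O(\delta^{d+1})$. Let $p(\mathbf x)=P[\mathbf X_0\in D_{\mathbf x}]$. By (3.9) and Assumption 1, almost surely and uniformly on $\mathbf C$,

$$\sum_{t=1}^n1_{D_{\mathbf x}}(\mathbf X_t)=np(\mathbf x)+O(n\delta^{d+1}),\qquad\sum_{t=1}^nY_t1_{D_{\mathbf x}}(\mathbf X_t)=np(\mathbf x)\theta(\mathbf x)+O(n\delta^{d+1}).$$

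Since $p(\mathbf x)\asymp\delta^d$ uniformly and $\theta$ is bounded on $\mathbf C$, division completes the proof. □

## 4. Proof of the lower bound

We shall apply Theorem 2.3 to two marginal laws with opposite means and the same measures $R_n$. For $0<\pi,\eta\le1/2$, define laws $F^+$ and $F^-$ on $\{-1,0,1\}$ by

$$F^\pm(0)=1-\pi,\qquad F^\pm(y)=\frac{\pi e^{\pm\eta y}}{2\cosh\eta}\quad(y=-1,1).$$

Let $\ell=[1/(8\pi\eta^2)]$, so that $\ell\ge1/(16\pi\eta^2)$.

**Lemma 4.1.** *There is a sequence of probability measures $R_n$ that satisfies (2.3), with $K=9$ and this $\ell$, both for $F=F^+$ and for $F=F^-$.*

*Proof.* For a word $\mathbf y=(y_1,\dots,y_n)$, let $S(\mathbf y)=\eta\sum y_t$. Let $\tau(\mathbf y)$ be the largest number of disjoint subwords of consecutive letters on each of which $|S|\ge1$. For a concatenation,

$$\tau(\mathbf y)+\tau(\mathbf y')\le\tau(\mathbf y\mathbf y')\le\tau(\mathbf y)+\tau(\mathbf y')+1. \tag{4.1}$$

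Reading $\mathbf y$ from the left, and starting a new subword each time $|S|$ reaches 1, shows that $|S(\mathbf y)|\le2\tau(\mathbf y)+1$.

Put $H=(F^+F^-)^{1/2}$, and define

$$R_n(\mathbf y)=z_n^{-1}H^{\otimes n}(\mathbf y)e^{-2\tau(\mathbf y)},$$

where $z_n$ is the normalizing constant. By (4.1), $z_{n+n'}\ge e^{-2}z_nz_{n'}$ and $R_{n+n'}\le e^2R_n\otimes R_{n'}$.

Now let $n\le\ell$. The measure $H$ has mass at least $1-\pi\eta^2/2$, so $H^{\otimes n}$ has mass at least $15/16$. After normalization, $H$ has mean zero and variance at most $\pi$. By Kolmogorov's inequality, under the normalized product measure all initial subwords have $|S|<1/2$ with probability at least $1-4n\pi\eta^2\ge1/2$. On that event $\tau=0$, and so $z_n\ge1/3$. Finally,

$$(F^\pm)^{\otimes n}=H^{\otimes n}e^{\pm S}\ge H^{\otimes n}e^{-2\tau-1}\ge R_n/(3e).\qquad\square$$

**Proof of Theorem 2.2.** (i) For each $i\ge4$, take $[2^{i/2}]$ cubes of side $2^{-i}$. The sides of all these cubes add up to less than 1, so they can be placed disjointly in $\mathbf C$. List them as $\mathbf Q_1,\mathbf Q_2,\dots$, with centers $\mathbf x_j$ and sides $h_j$. Put

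$$q_j=(h_j/2)^d,\qquad\pi_j=\frac{q_j}{1-\sum_{i<j}q_i},\qquad n_j=h_j^{-(d+3)}.$$

Since $\sum q_i\le1/2$, we have $\pi_j\le h_j^d$.

Apply Lemma 4.1 with $\pi=\pi_j$ and $\eta=h_j$, and write $\ell_j$ for the corresponding $\ell$. Then apply Theorem 2.3 to $F^+$ and to $F^-$, with $m=m(n_j)$ and $n_0=n_j$. This gives two stationary laws $\mu_j^+$ and $\mu_j^-$. Both are independent with reach $m(\cdot)$: use the first part of Theorem 2.3(ii) for $p\le n_j$ and the second for $p\ge n_j$. Under both, the coordinates are pairwise independent.

Given a sequence of signs $\omega=(\omega_j)$, take independent processes $(\zeta_{j,t})_{t\in\mathbb Z}$, $j\ge1$, with laws $\mu_j^{\omega_j}$. Using fresh independent randomness at each time $t$, generate $\mathbf L_t$ as follows.

- If $j$ is the least index with $\zeta_{j,t}\ne0$, draw $\mathbf X_t$ uniformly from $\mathbf Q_j$ and put $Y_t=\zeta_{j,t}\phi_j(\mathbf X_t)$, where $\phi_j(\mathbf x)=(1-2\|\mathbf x-\mathbf x_j\|/h_j)^+$.
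- If there is no such index, draw $\mathbf X_t$ uniformly from $\mathbf U\setminus\bigcup_j\mathbf Q_j$ and put $Y_t=0$.

Call the resulting law $P_\omega$. Stationarity, pairwise independence and independence with reach $m(\cdot)$ are inherited from the independent component processes. Index $j$ is selected with probability $\pi_j\prod_{i<j}(1-\pi_i)=q_j$, so $\mathbf X_t$ is uniform on $\mathbf U$. Moreover,

$$\theta_\omega=\sum_j\omega_j\tanh(h_j)\,\phi_j,$$

which has Lipschitz constant at most 2.

(ii) Let the $\omega_j$ be independent fair signs. Write $\gamma=\gamma(m(n^2))$ and $\delta=\delta_n(m(n^2))$. Let $h$ be the power of 2 in $(c_0\delta/2,c_0\delta]$, where $c_0>0$ is a small constant. For large $n$ there are at least $n^{r/4}$ cubes of side $h$. For each of them $n\le n_j\le n^2$, so $\gamma(m(n_j))\le\gamma$. Also,

$$n/\ell_j\le16nh^{d+2}\le16c_0^{d+2}(\log n)^{1/\gamma}.$$

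By (3.1), we can fix $c_0$, depending only on $d$, so that $C_9(1+n/\ell_j)^\gamma\le(r/8)\log n$ for large $n$. Here $C_9$ is the constant of Theorem 2.3 for $K=9$. By Theorem 2.3(iii), the $n$-dimensional marginals of $\mu_j^+$ and $\mu_j^-$ then both dominate $n^{-r/8}$ times the same probability measure. Consequently, any guess of $\omega_j$ based on $\zeta_{j,1},\dots,\zeta_{j,n}$ is correct with probability at most $1-n^{-r/8}/2$.

Suppose that the estimator is given all the words $(\zeta_{j,t})_{1\le t\le n}$ and the auxiliary randomness. These determine the sample. Conditionally on them the signs are independent, and the conditional law of $\omega_j$ depends only on the $j$th word. The words are themselves independent. Hence the probability that $\tilde\theta_n(\mathbf x_j)$ has the sign $\omega_j$ for every cube of side $h$ is at most

$$(1-n^{-r/8}/2)^{n^{r/4}}\le\exp(-n^{r/8}/2).$$

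This is summable in $n$. Thus, almost surely for all large $n$, some sign is wrong, and then

$$\|\tilde\theta_n-\theta_\omega\|_\infty\ge\tanh h\ge c_0\delta/4.$$

By Fubini's theorem, (ii) holds for almost every $\omega$. □

**Proof of Corollary 2.1.** Part (i) is immediate from Theorems 2.1 and 2.2. For (ii), note that by (3.1),

$$\log\frac{\delta_n(m)}{(n^{-1}\log n)^r}=r\Big(\frac1{\gamma(m)}-1\Big)\log\log n\asymp\frac{\log\log n}{\log(m+2)},$$

uniformly in $m$. Under (2.2), this stays bounded for $m=m([\sqrt n])$, and Theorem 2.1 applies.

If (2.2) fails, choose $p_i\to\infty$ with $\log m(p_i)=o(\log\log p_i)$. Since the reach is nondecreasing, the displayed quantity with $m=m(n^2)$ tends to infinity along $n=[\sqrt{p_i}]$. Theorem 2.2 then excludes the rate $(n^{-1}\log n)^r$. □

## APPENDIX

Here we prove Theorem 2.3. We add to the product measure a signed correction on each long interval. Each correction contains a multiple of $R_n$, but it vanishes when any gap relevant to $\alpha(m,p)$ is summed out. Equation (1.2) is what allows the negative parts of the corrections to be absorbed.

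An *interval* now means a finite set $I$ of consecutive integers. It has $|I|$ points and *size* $\langle I\rangle=|I|/\ell$. We write $F_I$ and $R_I$ for the translates to $I$ of $F^{\otimes|I|}$ and $R_{|I|}$. Juxtaposition of measures on disjoint sets of coordinates denotes their tensor product, and factors indexed by the empty set equal 1.

Let $\gamma=\gamma(m)$, and let $\kappa\ge100$ be a large integer depending only on $K$. Put

$$\Lambda=(m+2)^\kappa,\qquad D=2(\Lambda+2)^{1-\gamma}\log(2K^2),\qquad\psi(x)=Dx^\gamma(2-x^{-1/20})\quad(x\ge1).$$

By (3.1), $D\ge1$, and $D$ is bounded above by a constant depending only on $K$. The function $\psi$ is increasing and lies between $Dx^\gamma$ and $2Dx^\gamma$.

Call an interval $J$ *long* if $\langle J\rangle\ge\Lambda$ and $|J|\le n_0$. Divide each long $J$ into $k=\lceil\langle J\rangle^{1/6}\rceil$ consecutive *cells*, with lengths differing by at most one, by a rule depending only on $|J|$. Let $c=c_J$ be the greatest length of a cell. For large $\kappa$,

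$$\ell\le\frac{|J|}{2k}\le\text{length of any cell}\le c\le\frac{2|J|}k\le\frac{|J|}{20(m+2)}. \tag{A.1}$$

A nonempty union $G$ of consecutive cells is *wide* if the numbers $a$ and $b$ of points of $J$ to its left and to its right satisfy

$$a\le m(|G|+4c),\qquad b\le|G|+4c. \tag{A.2}$$

By (A.1), a wide set has at least $|J|/(2(m+2))$ points. Let $\mathscr G_J$ consist of the first cell, the last cell and all wide sets. It has at most $k^2$ members.

**Lemma A.1.** *Let $\kappa$ be large enough. Suppose that $J$ is long, $x=\langle J\rangle$, and $V$ is a nonempty union of members of $\mathscr G_J$. If $I_1,\dots,I_j$ are the maximal intervals of $J\setminus V$, then*

$$\sum_{i=1}^j\psi(\langle I_i\rangle)\le\psi(x)-x^{0.4}.$$

*Proof.* Suppose first that $V$ contains no wide set. Then it consists of one or both end cells, so $j=1$ and $\langle I_1\rangle\le x(1-1/(2k))$. Hence

$$\psi(x)-\psi(\langle I_1\rangle)\ge\gamma x^\gamma/(2k)\ge x^{0.46}/7,$$

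which suffices because $x\ge3^\kappa$.

Suppose now that $V$ contains a wide set. Each maximal interval of $V$ is either wide or an end cell, and at most $2(m+2)$ of them are wide. Remove the wide ones from $J$ one at a time.

When such a set $G$ is removed from the interval currently containing it, the lengths $a$ and $b$ of the two remaining pieces satisfy (A.2). Put $g=|G|+4c$. The function $a^\gamma+b^\gamma-(a+b+g)^\gamma$ is nondecreasing in $a$ and in $b$. By (1.2), it vanishes at $a=mg$, $b=g$. Therefore

$$a^\gamma+b^\gamma\le(a+b+|G|)^\gamma+(4c)^\gamma.$$

Removing end cells only shortens the pieces. Since $4c/|J|\le8x^{-1/6}$, we obtain

$$\sum_i\langle I_i\rangle^\gamma\le x^\gamma\{1+16(m+2)x^{-1/10}\}.$$

Also $\langle I_i\rangle\le x\{1-1/(2(m+2))\}$, so that

$$\langle I_i\rangle^{-1/20}\ge x^{-1/20}+\frac{x^{-1/20}}{40(m+2)}.$$

Combining the last two displays,

$$\sum_i\psi(\langle I_i\rangle)\le\psi(x)-Dx^\gamma\Big\{\frac{x^{-1/20}}{40(m+2)}-32(m+2)x^{-1/10}\Big\}.$$

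As $m+2\le x^{1/100}$, the expression in braces is at least $x^{-0.06}/40-32x^{-0.09}$. The subtracted term thus exceeds $x^{0.4}$ when $\kappa$ is large. □

We now define, by induction on length, signed measures $\nu_J$ for long intervals $J$ and signed measures $Z_I$ of total mass 1 for all intervals $I$.

For a cell $Q$ of a long interval $J$, let $\Pi_Q$ act on signed measures on $\mathscr S^J$ by summing out the coordinates in $Q$ and then multiplying by $Z_Q$. Since each $Z_Q$ has mass 1, these operators are commuting projections. For a union $V$ of cells, put $\Pi_V=\prod_{Q\subset V}\Pi_Q$. Define

$$\nu_J=w_J\prod_{G\in\mathscr G_J}(1-\Pi_G)\,R_J,\qquad w_J=2K^4\ell^{-2}e^{-\psi(\langle J\rangle)}, \tag{A.3}$$

$$Z_I=\sum_{\mathscr J}F_{I\setminus\bigcup\mathscr J}\prod_{J\in\mathscr J}\nu_J. \tag{A.4}$$

The sum in (A.4) runs over all families $\mathscr J$ of disjoint long subintervals of $I$, including the empty family.

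The operator $\Pi_G$ does not change the marginal on $J\setminus G$. Hence

$$\nu_J\text{ has zero marginal on }J\setminus G\qquad\text{for each }G\in\mathscr G_J. \tag{A.5}$$

In particular, $\nu_J$ has mass 0 and $Z_I$ has mass 1, as the induction requires. The construction commutes with translations, and $Z_I=F_I$ if $|I|\le\ell$.

A *cut* of $I$ is a partition into two nonempty intervals $I'$ and $I''$. For $J\subset I$, let $J^-$ and $J^+$ be the parts of $I$ to the left and right of $J$. At most one member of a disjoint family meets both sides of a cut. Thus (A.4) gives

$$Z_I=Z_{I'}Z_{I''}+\sum_JZ_{J^-}\,\nu_J\,Z_{J^+}, \tag{A.6}$$

where $J$ runs over the long subintervals of $I$ meeting both $I'$ and $I''$.

**Lemma A.2.** *If $\kappa$ is large enough, then for every interval $I$:*

(i) $Z_I\ge0$;

(ii) $Z_I\ge\frac12Z_{I'}Z_{I''}$ *for every cut of $I$;*

(iii) $Z_I\ge e^{-\psi(\langle I\rangle)}R_I$ *if $\ell\le|I|\le n_0$.*

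*Proof.* We use induction on $|I|$. Parts (i) and (ii) are trivial for $|I|=1$. For $|I|\ge2$, let $Z^*$ be the pointwise maximum of $Z_{I'}Z_{I''}$ over all cuts. If $I$ is partitioned into $j\ge2$ intervals $H_1,\dots,H_j$, listed in order, the induction hypothesis applied within $H_2\cup\dots\cup H_j$ gives

$$0\le Z_{H_1}\cdots Z_{H_j}\le2^{j-2}Z^*. \tag{A.7}$$

Let $J\subset I$ be long, with size $x$ and with $k$ cells. By (A.3), $\nu_J-w_JR_J$ is a sum of fewer than $2^{k^2}$ terms $\pm w_J\Pi_VR_J$, where $V$ is as in Lemma A.1. Apply the first inequality in (2.3) at each boundary between $V$ and $J\setminus V$, and sum out $V$. Then use (iii) for the shorter intervals $I_i$, followed by Lemma A.1. This gives

$$0\le\Pi_VR_J\le K^k\prod_iR_{I_i}\prod_{Q\subset V}Z_Q\le K^ke^{\psi(x)-x^{0.4}}\prod_iZ_{I_i}\prod_{Q\subset V}Z_Q.$$

The intervals on the right, together with those of $J^-$ and $J^+$ that are nonempty, partition $I$ into at least 2 and at most $k+2$ pieces. By (A.7),

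$$\big|Z_{J^-}(\nu_J-w_JR_J)Z_{J^+}\big|\le2K^4\ell^{-2}\,2^{k^2}(2K)^ke^{-x^{0.4}}Z^*\le\ell^{-2}x^{-3}Z^*.$$

The last step holds for large $\kappa$ because $k\le2x^{1/6}$.

At most $j$ intervals of length $j$ meet both sides of a given cut, and

$$\sum_{j\ge\Lambda\ell}j\,\ell^{-2}(j/\ell)^{-3}\le2/\Lambda\le1/2.$$

So (A.6) yields, for every cut,

$$Z_I\ge Z_{I'}Z_{I''}+\sum_Jw_JZ_{J^-}R_JZ_{J^+}-\tfrac12Z^*. \tag{A.8}$$

The sum over $J$ is nonnegative. At each word, choose the cut that attains $Z^*$. We get $Z_I\ge Z^*/2$, which proves (i) and (ii). Substituting this back into (A.8) shows that, for every cut,

$$2Z_I\ge\sum_Jw_JZ_{J^-}R_JZ_{J^+}. \tag{A.9}$$

It remains to prove (iii). Put $x=\langle I\rangle$. If $1\le x\le\Lambda+2$, split $I$ into at most $2x$ intervals of length at most $\ell$. By (ii) and (2.3),

$$Z_I\ge(2K^2)^{-2x}R_I\ge e^{-Dx^\gamma}R_I\ge e^{-\psi(x)}R_I.$$

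If $x>\Lambda+2$, use (A.9) with a cut in the middle of $I$. Keep only the $\ell^2$ intervals $J$ with $|J^-|<\ell$ and $|J^+|<\ell$. They are long and meet both sides of the cut. For each of them, (2.3) gives $Z_{J^-}R_JZ_{J^+}\ge K^{-4}R_I$. Also $w_J\ge2K^4\ell^{-2}e^{-\psi(x)}$, since $\psi$ is increasing. This proves (iii). □

**Proof of Theorem 2.3.** Let $T$ be a finite nonempty set of integers. Call a long interval $J$ *visible from $T$* if $T$ meets every member of $\mathscr G_J$. Both end cells of such a $J$ meet $T$. Hence $J$ extends fewer than $c_J$ points beyond either end of $T$. By (A.1), only finitely many intervals are visible from $T$.

Take the marginal of (A.4) on $T$. By (A.5), a family contributes zero unless all its members are visible. So for all sufficiently large intervals $I\supset T$, the marginal of $Z_I$ on $T$ is the same measure

$$\mu_T=\sum_{\mathscr J}F_{T\setminus\bigcup\mathscr J}\prod_{J\in\mathscr J}\nu_{J,T}. \tag{A.10}$$

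Here $\nu_{J,T}$ is the marginal of $\nu_J$ on $J\cap T$, and $\mathscr J$ runs over the disjoint families of intervals visible from $T$. By Lemma A.2(i), the $\mu_T$ are probability measures. They are consistent and translation invariant, so they define a stationary law $\mu$.

(i) No long interval is visible from a set of two adjacent points. Thus only the empty family occurs in (A.10).

(ii) Let $A$ and $B$ be intervals with $mp$ and $p$ points, with $A$ on the left and $p$ points between them. Put $T=A\cup B$, and let $J$ be visible from $T$. Then $|J|\le(m+2)p+2c$, and (A.1) gives $c\le p/10$.

Suppose that $J$ meets both $A$ and $B$. Let $G$ be the union of the cells of $J$ that lie inside the gap. Then $|G|\ge p-2c>0$. There are at most $mp+2c$ points of $J$ to the left of $G$ and at most $p+2c$ to its right. So (A.2) holds, and $G$ is a wide set missing $T$. This contradicts visibility.

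Hence each visible interval meets just one of $A$ and $B$. The intervals visible from $T$ are therefore exactly those visible from $A$ together with those visible from $B$. Each extends fewer than $p/10$ points into the gap, so an interval of the first kind is disjoint from every interval of the second kind. The sum (A.10) now factors as $\mu_T=\mu_A\mu_B$, which means that $\alpha(m,p)=0$.

If $p\ge n_0$, every long interval has at most $p$ points. It cannot meet both sides of a gap of length $p$, and it has $c\le p/10$. The same factorization then holds whatever the length of $A$.

(iii) Let $T=\{1,\dots,n\}$, and let $I$ be a large interval with parts $T^-$ and $T^+$ on either side of $T$. Lemma A.2(ii), used twice, gives $Z_I\ge\frac14Z_{T^-}Z_TZ_{T^+}$. Summing out $T^-$ and $T^+$, we obtain $\mu_n\ge Z_T/4$.

For $\ell\le n\le n_0$, Lemma A.2(iii) gives $Z_T\ge\exp\{-2D(n/\ell)^\gamma\}R_n$. For $n<\ell$, we have $Z_T=F_T\ge R_n/K$. Since $D$ is bounded in terms of $K$ alone, the proof is complete. □
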